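# A SHORT PROOF OF PEARSON'S CONJECTURE ON THE TWO-STAGE BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

Key Words: Bernoulli bandit; two-stage design; equal allocation; curtailment.

## ABSTRACT

Pearson (1) conjectured, and Yue (2) proved, that an optimal two-stage strategy for two Bernoulli arms with the same beta prior never samples them equally in the first stage. We give a direct proof in a few lines, by writing down an optimal second-stage choice that ignores the last first-stage observation. The proof needs no one-armed problem and no predictive probabilities. It also extends to every exchangeable prior under which the arms can differ.

## 1. INTRODUCTION AND NOTATION

In a two-stage bandit problem, each of $N$ patients receives one of two treatments (or "arms"), and the aim is to maximize the expected number of successes. The first stage assigns $K_1$ patients to arm 1 and $K_2$ to arm 2. Once their responses are known, all remaining patients receive the arm that appears better. Although symmetry suggests taking $K_1=K_2$ when the priors are identical, Pearson (1) conjectured that this is never optimal.

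The only earlier proof we know is that of Yue (2), who shows that $(K,K-1)$ does at least as well as $(K,K)$. He first proves a theorem for the problem in which one arm is known. That proof has four cases. In two of them the last observation cannot affect the decision. In the other two, he computes the possible changes in the posterior mean and their probabilities, and checks that they cancel. He then reaches the two-armed problem by conditioning on the responses to one arm.

We keep Yue's comparison with $(K,K-1)$, and his view that the last observation is wasted. We replace the one-armed theorem, the cancellations and the conditioning step by a fact about integers: one more success cannot overtake a strict lead. This is the idea behind the "strong curtailment" of Bechhofer and Kulkarni (3) in sequential selection, where sampling stops once the leader can at worst be tied; see also Jennison (4). Our contribution is to apply it to Pearson's conjecture. No result of these papers is assumed.

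The conjecture is proved in Section 2. Section 3, which is not needed for that proof, removes the beta and independence assumptions. We first fix the notation.

The success probabilities $\theta_1,\theta_2$ have independent $Beta(\alpha,\beta)$ priors, with $\alpha,\beta>0$ and mean $\mu=\alpha/(\alpha+\beta)$. Given $(\theta_1,\theta_2)$, the responses are independent. Write $s_i(k)$ for the number of successes in the first $k$ observations on arm $i$. The posterior mean of $\theta_i$ after the first stage is

$$m_i=\frac{\alpha+s_i(K_i)}{\alpha+\beta+K_i}. \tag{1.1}$$

Let $V(K_1,K_2)=E\max\{m_1,m_2\}$, the success probability of a second-stage patient. A first-stage patient has success probability $\mu$, so the utility of the strategy $(K_1,K_2)$, where $K_1+K_2\le N$, is

$$U(K_1,K_2)=N\mu+(N-K_1-K_2)\,[V(K_1,K_2)-\mu]. \tag{1.2}$$

If an arm $\delta\in\{1,2\}$ is chosen as a function of the first-stage data, then by the definition of the posterior means

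$$E\theta_\delta=Em_\delta\le V(K_1,K_2), \tag{1.3}$$

with equality if the chosen arm always has maximal posterior mean.

## 2. BETA PRIOR CASE

With equal sample sizes, any arm with the most successes is a best choice for the second stage, so ties may be broken as we please. We break them in a way that makes the last observation unnecessary.

**Theorem 1.** If $N\ge2$, no strategy $(K,K)$ is optimal. More precisely, $U(K,K-1)>U(K,K)$ for $1\le K\le N/2$, and $U(1,0)>U(0,0)$.

**Proof:** Let $K\ge1$, and define

$$\delta=\begin{cases}1 & \text{if } s_1(K)>s_2(K-1),\\ 2 & \text{otherwise.}\end{cases}$$

If $\delta=1$, then $s_1(K)\ge s_2(K-1)+1\ge s_2(K)$. If $\delta=2$, then $s_1(K)\le s_2(K-1)\le s_2(K)$. Thus, under $(K,K)$, arm $\delta$ has at least as many successes as the other arm, and so has maximal posterior mean by (1.1). But $\delta$ uses only the data collected under $(K,K-1)$. Applying (1.3) to both strategies gives

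$$V(K,K)=E\theta_\delta\le V(K,K-1). \tag{2.1}$$

Hence, by (1.2),

$$U(K,K-1)-U(K,K)\ge V(K,K)-\mu,\qquad U(1,0)-U(0,0)=(N-1)[V(1,0)-\mu].$$

Both right-hand sides are positive. Indeed, under either $(K,K)$ or $(1,0)$, there is a positive probability that arm 1 has no failures and arm 2 has no successes. In that event $m_1>\mu\ge m_2$, and therefore $V=E\max\{m_1,m_2\}>Em_2=\mu$. □

The condition $N\ge2$ excludes only the trivial problem with one patient, in which every strategy has utility $\mu$.

## 3. EXCHANGEABLE PRIOR CASE

Now assume only that $(\theta_1,\theta_2)$ and $(\theta_2,\theta_1)$ have the same distribution, so that the arms may be dependent. Let $\mu$ be their common prior mean, and let $m_i$ be the posterior mean of $\theta_i$ given all first-stage data. Then (1.2) and (1.3) still hold.

The proof of Theorem 1 used the independent beta priors only to obtain the two properties in the next lemma. The first is a familiar fact in selection theory (see Bahadur and Goodman (5)), and we include its proof.

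**Lemma 1.** Suppose that the prior is exchangeable and $P(\theta_1\ne\theta_2)>0$, and let $K\ge1$.

(a) Under $(K,K)$, an arm with at least as many successes as the other has maximal posterior mean.

(b) Under $(K,K)$, and also under $(1,0)$, we have $P(m_1>m_2)>0$.

**Proof:** Put $x=\theta_1(1-\theta_2)$ and $y=\theta_2(1-\theta_1)$, so that $x-y=\theta_1-\theta_2$. Under $(K,K)$, let $A$ be the event that a particular sequence of responses occurs, with $s$ successes on arm 1 and $t$ on arm 2. By symmetry we may take $s\ge t$. With the convention $0^0=1$, the likelihood of $A$ is $w\,x^{s-t}$, where

$$w=(\theta_1\theta_2)^t\,[(1-\theta_1)(1-\theta_2)]^{K-s}.$$

Interchanging $\theta_1$ and $\theta_2$ fixes $w$ and interchanges $x$ and $y$. Therefore

$$E[(m_1-m_2)1_A]=E[(x-y)\,w\,x^{s-t}]=\tfrac12E[w\,(x-y)(x^{s-t}-y^{s-t})]\ge0,$$

which proves (a). For $s=K$ and $t=0$ we have $w=1$, and the last expectation is positive because $P(x\ne y)>0$. Under $(1,0)$, if $A$ is the event that the single observation is a success, then

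$$E[(m_1-m_2)1_A]=E[(\theta_1-\theta_2)\theta_1]=\tfrac12E[(\theta_1-\theta_2)^2]>0.$$

This proves (b). □

**Theorem 2.** The conclusions of Theorem 1 hold for every exchangeable prior with $P(\theta_1\ne\theta_2)>0$.

**Proof:** Repeat the proof of Theorem 1, using Lemma 1(a) in place of (1.1) and Lemma 1(b) in the last step. □

The condition $P(\theta_1\ne\theta_2)>0$ is necessary, since otherwise every strategy has utility $N\mu$.

## 4. DISCUSSION

The other comparisons in Yue (2) follow in the same way. The choice $\delta$ is also available under $(K+1,K-1)$, so (1.2) and (1.3) give $U(K+1,K-1)\ge U(K,K)$ for all the priors above. Yue obtained this for uniform priors from explicit sums. Likewise, every choice available under $(K,K-1)$ is available under $(K,K)$, so (2.1) is an equality, which is his Lemma 2.

In his one-armed problem, $\theta_2=(\alpha+i)/(\alpha+\beta+K)$ is known, with $i$ an integer. For $K\ge1$, choose arm 1 exactly when $s_1(K-1)\ge i$. This choice has maximal posterior mean after $K$ observations but ignores the last one, which gives his identity $V(K,0)=V(K-1,0)$.

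Yue also expects equal allocation to be suboptimal when arm 2 has a $Beta(c\alpha,c\beta)$ prior with $c>1$. In that case equal numbers of successes need not give equal posterior means, so ties can no longer be broken freely. Our argument does not settle that question.

## BIBLIOGRAPHY

(1) Pearson, L. M. Treatment Allocation for Clinical Trials in Stages. Ph.D. Thesis, University of Minnesota, **1980**. (Cited as reported in (2).)

(2) Yue, J. C. A Note on Optimal Strategies of a Generalized Two-stage Bandit Problem. Department of Statistics, National Chengchi University, Taipei.

(3) Bechhofer, R. E.; Kulkarni, R. V. Closed Adaptive Sequential Procedures for Selecting the Best of $k\ge2$ Bernoulli Populations. *Statistical Decision Theory and Related Topics III*, Vol. 1, S. S. Gupta and J. O. Berger Eds; **1982**, Academic Press, 61-108.

(4) Jennison, C. Equal Probability of Correct Selection for Bernoulli Selection Procedures. Communications in Statistics: Theory and Methods, **1983**, *12(24)*, 2887-2896.

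(5) Bahadur, R. R.; Goodman, L. A. Impartial Decision Rules and Sufficient Statistics. The Annals of Mathematical Statistics, **1952**, *23(4)*, 553-562.
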